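\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\newcommand{\E}{\mathbb E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cJ}{\mathcal J}
\newcommand{\ve}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}
\title{\bf Oracle Inference for Community Network Auto-Regression at the Sharp Sparsity Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

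\begin{abstract}
The community network autoregression (CNAR) of Chen, Fan and Zhu describes $N$ time series of length $T$ that interact through $K$ latent communities and have factor-structured errors. Its existing limit theory needs an average degree much larger than $T$, and $K$ below $\sqrt T$. This paper determines how much network information is needed to match the oracle that knows the memberships and the error covariance. For the Gaussian model with fixed $K$, let $d$ be the degree scale and $\kappa d$ the Chernoff--Hellinger divergence of the block model. We prove a sharp threshold at $\kappa d=\log\min(N,T)$. Above it, if $T\gg\log N$, an explicit estimator has the oracle limit law. Below it, every estimator misses the oracle rate in the worst case by a power of $\min(N,T)$. Oracle inference is therefore possible far below the exact recovery threshold. We also show that, when the communities can be recovered, the oracle limit is attained whenever $K\log(2K)\log N=o(T)$, and that $K=o(T)$ is necessary.

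\vspace{2ex}
\noindent{\bf KEY WORDS:} Network autoregression; Stochastic block model; Latent factors; Oracle property; Sharp threshold.
\end{abstract}

\section{Introduction}

Suppose that $N$ units are linked by an undirected network with adjacency matrix $A=(a_{ij})$, and that a response vector $y_t\in\mathbb R^N$ is recorded at times $t=0,\dots,T$. In the network autoregression of \citet{zhu17}, a response depends on the past of its neighbors through a single coefficient. The CNAR model of \citet{cfz20,cfz23} allows one coefficient for each ordered pair of communities:
\begin{equation}\label{model}
y_t=UBU^\top y_{t-1}+\beta y_{t-1}+Z_{t-1}\gamma+\ve_t,\qquad \ve_t=\Lambda f_t+e_t .
\end{equation}
Here $U\in\mathbb R^{N\times K}$ is the normalized membership matrix of a stochastic block model (SBM) that generates $A$. The matrix $Z_t$ holds covariates, and $f_t$ is a vector of latent factors. The target is $\theta=(\vect(B)^\top,\beta,\gamma^\top)^\top$.

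Those authors replace $U$ by the leading eigenvectors of $A$, estimate $\cov(\ve_t)$ by POET \citep{fan13}, and run weighted least squares. Their main result, Theorem 4.4 of the 2020 preprint, gives this estimator the limit law of the oracle that knows $U$ and $\cov(\ve_t)$. Let $d$ be the degree scale and $\gamma_N=O(d)$ the smallest nonzero singular value of the edge probability matrix. The preprint assumes, among other things, $\log N=o(T)$, $K^4=o(T)$ and $T\gamma_N^2\gg 21^{2K}K\log^2N$. For the journal version we rely on the summary in \citet[Section 1.2.1]{cp24}, who report the conditions
\begin{equation}\label{old}
K^4=o(N),\qquad K^2\log K=o(T),\qquad \gamma_N\gg K\sqrt{Td}.
\end{equation}
The last one forces $d\gg K^2T$. It excludes sparse networks, and it excludes every network once $T\ge N$.

Later work has mostly studied neighboring models. \citet{yin21} and \citet{bcm22} use generalized least squares in network autoregressions with factor errors. \citet{zxf22} and \citet{martin26} recover groups from the responses. \citet{cp24} include network eigenvectors as additive effects, and their time series theory also needs $d\gg T$. To our knowledge, it has remained open how dense the network must be for oracle inference in \eqref{model}, and how large $K$ may be.

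This article addresses both questions in the Gaussian model, with a new estimator. First, for fixed $K$, the requirement $d\gg T$ is lowered to
\[
\kappa d\ge(1+\delta)\log(N\wedge T),
\]
where $\kappa$ is the Chernoff--Hellinger constant of the SBM and $\delta>0$ is arbitrary. The constant is sharp over all estimators (Theorem \ref{thm:threshold}). Exact recovery from $A$ has its threshold at $\kappa d=\log N$ \citep{as15}, so it is far from necessary in short panels. For instance, degrees of order $\log\log N$ suffice when $T\asymp\log^2N$. Second, when $N$ is polynomial in $T$ and the communities can be recovered, we allow $K=o(T/\log^2T)$ (Theorem \ref{thm:main}). No estimator allows $K\asymp T$ (Theorem \ref{thm:K}).

Several ingredients are borrowed. Refining a spectral partition by nodewise tests is standard \citep{as15,gao17,lz17}, and the ambiguous nodes in our lower bound come from the converse of \citet{as15}. Correcting labels by an inverse misclassification matrix is due to \citet{bch04}. Our rescaling of principal components is a form of the noise reduction of \citet{ya12}. Averaging one-pass iterates goes back to \citet{pj92}, and \citet{abg25} show that one-pass methods permit inference in nearly linear dimension with independent data.

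\subsection{Notation and organization}

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\iota_k$ for the $k$th coordinate vector, and $\one$ for a vector of ones. Limits are taken as $N,T\to\infty$, and the positive constants $c,C$ do not depend on $N,T,K$. ``With high probability'' (whp) means with probability tending to one. For symmetric matrices, $F\approx F'$ means that whp $(1-\epsilon_N)F'\preceq F\preceq(1+\epsilon_N)F'$ for some deterministic $\epsilon_N\to0$. This relation passes to inverses and Schur complements.

Section \ref{sec:model} states the model, Section \ref{sec:est} defines the estimator, and Section \ref{sec:theory} gives the results. Section \ref{sec:sum} concludes. The upper bounds are proved in Appendix \ref{app:upper} and the lower bounds in Appendix \ref{app:lower}.

\section{Network Autoregression with Latent Communities}\label{sec:model}

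\subsection{Model and notations}

Node $i$ has label $k_i\in\{1,\dots,K\}$, and community $\cC_k$ has $N_k$ nodes. To fix the names of the communities we let $k_i=i$ for $i\le K$. Without this convention the upper bounds hold up to a permutation. The membership matrix $\Theta$ has rows $\Theta_i^\top=\iota_{k_i}^\top$, and $U=\Theta\diag(N_k)^{-1/2}$. The entries $a_{ij}$, $i<j$, are independent Bernoulli$(q_{k_ik_j})$ variables, and $Q=(q_{kl})$. We observe $A$, the covariates $Z_0,\dots,Z_{T-1}\in\mathbb R^{N\times p}$, and $y_0,\dots,y_T$ from the stationary solution of \eqref{model}. Put $P=I_N-UU^\top$, and fix $\rho\in(0,1)$ and $C_0\ge3$.

\begin{assumption}\label{as:ts}
(a) The factors $f_t\sim N(0,I_M)$, the innovations $e_t\sim N(0,\sigma^2I_N)$, the rows of the $Z_t$, each $N(0,\Sigma_Z)$, and $A$ are mutually independent. The quantities $M\ge1$, $p$, $\sigma>0$ and $\Sigma_Z\succ0$ are fixed. The numbers $M$ and $K\le N/2$ are known.

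(b) $\|B\|+|\beta|\le\rho$ and $\|\gamma\|\le C_0$.

(c) $\|\Lambda\|^2\le C_0N$ and $\Lambda^\top P\Lambda\succeq(N/C_0)I_M$.
\end{assumption}

Let $\Sigma=\Lambda\Lambda^\top+\sigma^2I_N$, $\Omega=\Sigma^{-1}$, $\Gamma=\cov(y_t)$ and $L_t=(y_t,Z_t)$. With $X_t=((y_t^\top U)\otimes U,L_t)$, the model reads $y_t=X_{t-1}\theta+\ve_t$. The oracle's Fisher information per period is $\cI=\E(X_t^\top\Omega X_t)$. An estimator $\hat\theta$ has the \emph{oracle property} along a sequence of parameters if
\begin{equation}\label{oracle}
\sqrt T\,A_K\cI^{1/2}(\hat\theta-\theta)\to_dN(0,H)
\end{equation}
whenever $A_K$ is deterministic, has a fixed number of rows, and satisfies $A_KA_K^\top\to H$.

{\bf Remark 1.} (Relation to the original statement). Our $B$ and $\beta$ correspond to $B_1$ and $\beta_2$ in \citet{cfz20}. Their matrix $\Sigma_{2\theta}$ is the limit of $\cI/N$, so \eqref{oracle} is their conclusion with the finite-$N$ normalization. We do not assume that $\cI/N$ is well conditioned, that $B$ is diagonalizable, or that $U^\top\Lambda\ne0$. Woodbury's formula gives
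\[
(U^\top\Omega U)^{-1}=\sigma^2I_K+U^\top\Lambda(I_M+\sigma^{-2}\Lambda^\top P\Lambda)^{-1}\Lambda^\top U .
\]
For pervasive factors, the second part of (c) therefore amounts to $U^\top\Omega U\succeq cI_K$. This is already needed for $\Sigma_{2\theta}$ to be nonsingular.

The next assumption is used only in the results on network sparsity.

\begin{assumption}\label{as:net}
$K\ge2$ is fixed, $N_k/N\to\pi_k>0$, and $Q=(d/N)Q^0$. The matrix $Q^0$ is fixed, symmetric and nonsingular, with positive entries. Moreover $d\to\infty$ and $d=O(\log N)$.
\end{assumption}

With $\nu^0_{kl}=\pi_lQ^0_{kl}$, the Chernoff--Hellinger constant is
\begin{equation}\label{ch}
\kappa=\min_{k\ne k'}\max_{0\le s\le1}\sum_l\big\{s\nu^0_{kl}+(1-s)\nu^0_{k'l}-(\nu^0_{kl})^s(\nu^0_{k'l})^{1-s}\big\}>0 .
\end{equation}

\subsection{A reformulation of the oracle criterion}

Let $V\in\mathbb R^{N\times M}$ be an orthonormal basis for the columns of $P\Lambda$. Put $R=(U,V)$ and $\Psi=R^\top\Sigma R$, partitioned accordingly. The span of $R$ contains the columns of $\Lambda$. Block inversion thus gives
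\begin{equation}\label{split}
\Omega=D\Sigma_u^{-1}D^\top+S,\qquad D^\top U=I_K,\qquad SU=0,
\end{equation}
where
\[
D=U-V\Psi_{22}^{-1}\Psi_{21},\quad \Sigma_u=\Psi_{11}-\Psi_{12}\Psi_{22}^{-1}\Psi_{21},\quad S=\frac{P-VV^\top}{\sigma^2}+V\Psi_{22}^{-1}V^\top .
\]
Write $\alpha=(\beta,\gamma^\top)^\top$ and $r_t(\alpha)=y_t-L_{t-1}\alpha$. The oracle's weighted squared residual at time $t$ is then
\begin{equation}\label{loss}
\big\|\Sigma_u^{-1/2}\{D^\top r_t(\alpha)-BU^\top y_{t-1}\}\big\|^2+r_t(\alpha)^\top S\,r_t(\alpha).
\end{equation}
We estimate $U,D,\Sigma_u,S$ separately. Their errors are measured with the weight $W=(I_N+NRR^\top)^{1/2}$, which stretches the directions where the responses may have variance of order $N$.

\section{Estimation}\label{sec:est}

All quantities below are well defined whp. They may be set arbitrarily otherwise.

\subsection{Calibrated memberships}\label{sec:memb}

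This construction is for Assumption \ref{as:net}, and it uses neither $Q$ nor the $N_k$. Split the nodes at random into a fixed number $b\ge3$ of nearly equal folds. Let $\mathrm{Poi}(\nu)$ be the law of independent Poisson variables with mean vector $\nu\in\mathbb R^K$, and let $\E_\nu$ be its expectation. Treat each fold $\cF$ as follows.

(i) In the subgraph on $\cF^c$, with average degree $\bar d$, delete all edges at nodes of degree above $\bar d^{3/2}$. Apply a constant-factor $K$-means algorithm to the rows of the $K$ eigenvectors with largest absolute eigenvalues. Call the clusters $\tilde\cC_1,\dots,\tilde\cC_K$.

(ii) Let $x_i=(\sum_{j\in\tilde\cC_l}a_{ij})_{l\le K}$, and let $\tilde\nu_k$ be the average of $x_i$ over $i\in\tilde\cC_k$. Let $\hat k(x)$ maximize over $k$ the probability of $x$ under $\mathrm{Poi}(\tilde\nu_k)$.

(iii) Encode the mixture $\sum_kw_k\mathrm{Poi}(\nu_k)$ by $\mu=(\mu_k)_{k\le K}$, where $\mu_k=w_k(1,\nu_k^\top)^\top$. Define
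\[
\mathcal G_l(\mu)=\sum_kw_k\E_{\nu_k}\Big[1\{\hat k(x)=l\}\begin{pmatrix}1\\x\end{pmatrix}\Big],\qquad
\bar\mu_l=\frac1{|\cF|}\sum_{i\in\cF}1\{\hat k(x_i)=l\}\begin{pmatrix}1\\x_i\end{pmatrix}.
\]
Starting at $\bar\mu$, repeat $\mu\leftarrow\mu+\bar\mu-\mathcal G(\mu)$ a total of $\lceil\log N\rceil$ times. With the resulting means $\hat\nu_k$, put $\hat\Pi_{lk}=\E_{\hat\nu_k}1\{\hat k(x)=l\}$. If $T>N/\log^5N$, put $\hat\Pi=I_K$ instead.

(iv) For $i\in\cF$, put $\hat\Theta_i=\hat\Pi^{-1}\iota_{\hat k(x_i)}$.

Match cluster names across folds by largest overlap, and then rename so that $\hat k(x_i)=i$ for $i\le K$. Finally put $\hat N_k=\sum_i\hat\Theta_{ik}$ and $\hat U=\hat\Theta\diag(\hat N_k)^{-1/2}$. The rows of $\hat\Theta$ are built to have nearly centered errors. They are not rounded, and $\hat U$ is not orthonormalized.

\subsection{First-step estimation of the weights}

From here on, $\hat U$ is any estimator of $U$ computed from $A$ and auxiliary randomness. Put
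\[
m=\Big\lfloor\min\Big\{\frac{T}{K\log(2K)\log N},\ \log N\Big\}^{1/4}\Big\rfloor,\qquad J_0=m\lceil\log(2K)\rceil,\qquad J=mJ_0 .
\]
Form $J$ consecutive stretches of $\lfloor T/J\rfloor$ periods, and drop the first $g=\lfloor T/(mJ)\rfloor$ periods of each. The remaining $n$ periods of stretch $j$ form $\cT_j$. \emph{Block} $j$ consists of the data $(y_{t-1},Z_{t-1},y_t)$, $t\in\cT_j$.

Let $Y\in\mathbb R^{N\times m}$ collect the last responses of blocks $1,\dots,m$, and put $\hat P=I_N-\hat U\hat U^\top$. Let $\ell_1\ge\dots\ge\ell_m$ be the eigenvalues of $Y^\top\hat PY$. The $j$th column of $\Xi\in\mathbb R^{m\times M}$ is the $j$th unit eigenvector divided by $(\ell_j-\ell_{M+1})^{1/2}$. Put
\[
\hat V=\hat PY\Xi,\qquad \hat R=(\hat U,\hat V).
\]
In block $m+1$, regress $\hat R^\top y_t$ on $\vect(\hat R^\top L_{t-1})$ without intercept. Let $\hat\Psi$ be the average outer product of the residuals, and define
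\[
\hat D=\hat U-\hat V\hat\Psi_{22}^{-1}\hat\Psi_{21},\quad
\hat\Sigma_u=\hat\Psi_{11}-\hat\Psi_{12}\hat\Psi_{22}^{-1}\hat\Psi_{21},\quad
\hat\sigma^2=\frac{\tr\hat\Sigma_u}{\|\hat D\|_F^2},\quad
\hat S=\frac{\hat P-\hat V\hat V^\top}{\hat\sigma^2}.
\]

\subsection{Second-step weighted least squares}

Substitute $\hat U,\hat D,\hat\Sigma_u,\hat S$ in \eqref{loss}, and let $\mathcal L_j$ be half its average over $\cT_j$. This is a quadratic function of $(B,\alpha)$, with Hessian $H_j$. Let $\theta_{m+2}$ minimize $\mathcal L_{m+2}$. We make one update on each later block and average:
\begin{equation}\label{est}
\theta_j=\theta_{j-1}-H_{m+2}^{-1}\nabla\mathcal L_j(\theta_{j-1})\quad(m+3\le j\le J),\qquad
\hat\theta=\frac1{|\cJ|}\sum_{j\in\cJ}\theta_j,
\end{equation}
where $\cJ=\{3J_0+1,\dots,J\}$.

\section{Theoretical Properties}\label{sec:theory}

\subsection{Asymptotic properties of the first-step estimation}

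The network enters the time series analysis only through the condition
\begin{equation}\label{condU}
\|W(\hat U-U)\|_F=o_p(T^{-1/2}).
\end{equation}
It holds trivially under exact recovery. The first theorem shows that it holds in much sparser networks.

\begin{theorem}\label{thm:memb}
{\sc (Membership Estimation)} Let Assumptions \ref{as:ts} and \ref{as:net} hold. Suppose $\kappa d\ge(1+\delta)\log(N\wedge T)$ for a fixed $\delta\in(0,1)$, and take $b>1+1/\delta$. Then the estimator of Section \ref{sec:memb} satisfies \eqref{condU}.
\end{theorem}

In the next two theorems $K$ may diverge, subject to
\begin{equation}\label{condK}
K\log(2K)\log N=o(T).
\end{equation}

\begin{theorem}\label{thm:first}
{\sc (Weight Estimation)} Under Assumption \ref{as:ts}, \eqref{condU} and \eqref{condK},
\begin{align}
N^{-1/2}\|W(\hat S-S)W\|_F+\|W(\hat D-D)\|+\|\hat\Sigma_u-\Sigma_u\|&=o_p(1),\label{first1}\\
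\|W\hat SU\|_F+\sqrt N\|\hat D^\top U-I_K\|&=o_p(T^{-1/2}).\label{first2}
\end{align}
\end{theorem}

The proofs are in Appendices \ref{pf:memb} and \ref{pf:first}. No rate is needed in \eqref{first1}. Only the identities $SU=0$ and $D^\top U=I_K$ have to be reproduced accurately, and \eqref{first2} provides this.

\subsection{Asymptotic properties of the second-step estimation}

\begin{theorem}\label{thm:main}
{\sc (Second Step Estimator)} Let Assumption \ref{as:ts}, \eqref{condU} and \eqref{condK} hold. For every sequence of deterministic unit vectors $a$,
\begin{equation}\label{linear}
\sqrt T\,a^\top\cI^{1/2}(\hat\theta-\theta)=\frac1{\sqrt T}\sum_{t=1}^Ta^\top\cI^{-1/2}X_{t-1}^\top\Omega\ve_t+o_p(1)\to_dN(0,1).
\end{equation}
Hence $\hat\theta$ has the oracle property. Moreover $H_{m+2}\approx\cI$, so that
\[
\sqrt T\,a^\top(\hat\theta-\theta)\big/(a^\top H_{m+2}^{-1}a)^{1/2}\to_dN(0,1).
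\]
\end{theorem}

The proof is in Appendix \ref{pf:main}. The theorem covers dense as well as sparse contrasts of the $K^2+p+1$ coefficients, whose number may be nearly $T^2$.

{\bf Remark 2.} (Many unknown communities). Take $K$ equal communities, with edge probability $q_1$ within and $q_2<q_1$ between them. The convexified maximum likelihood estimator of \citet[Table 1]{cx16} recovers the partition exactly whp if $N(q_1-q_2)^2\ge C(q_1K\log N+q_2K^2)$. Then \eqref{condU} holds. For $q_1=2q_2$, Theorem \ref{thm:main} thus needs only \eqref{condK} and $d\ge C(K^2+K\log N)$. In the same model \eqref{old} needs $d\gg K^4T$.

\subsection{Sharpness of the conditions}

\begin{theorem}\label{thm:threshold}
{\sc (Sharp Sparsity Threshold)} Let Assumption \ref{as:net} hold and fix $\delta\in(0,1)$.

(a) Suppose $\kappa d\ge(1+\delta)\log(N\wedge T)$ and $\log N=o(T)$. The estimator of Section \ref{sec:est}, with $b>1+1/\delta$, has the oracle property along every sequence of parameters satisfying Assumption \ref{as:ts}.

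(b) Suppose $\kappa d\le(1-\delta)\log(N\wedge T)$. Then
\[
\liminf\ \inf_{\tilde\theta}\ \sup_{\Theta,\theta,\Lambda}\ \Pr\big\{\sqrt T\|\cI^{1/2}(\tilde\theta-\theta)\|>(N\wedge T)^{\delta/25}\big\}\ge\tfrac12 .
\]
The supremum is over parameters with the given community sizes that satisfy Assumption \ref{as:ts}. The infimum is over all estimators, even those that are told $Q$, the $N_k$, $\Lambda$, $\sigma$, $\beta$ and $\gamma$.
\end{theorem}

Part (a) combines Theorems \ref{thm:memb} and \ref{thm:main}. Part (b) is proved in Appendix \ref{pf:threshold}. It also covers methods that use the responses to improve the memberships.

Informally, about $Ne^{-\kappa d}$ nodes cannot be classified from $A$. Even after calibration, they perturb a community average by about $(e^{-\kappa d}/N)^{1/2}$. This is harmless if it is below $(NT)^{-1/2}$, or if there are no such nodes. The two cases give $\log T$ and $\log N$.

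{\bf Remark 3.} The rate conditions of the 2020 preprint allow $K=2$, $T\asymp\sqrt N$ and $d=c\log N$ with $c$ arbitrarily small. Since $\|\cI\|=O(N)$, part (b) shows that no estimator is uniformly $\sqrt{NT}$-consistent there. A further condition on the network is therefore unavoidable.

\begin{theorem}\label{thm:K}
{\sc (Number of Communities)} Suppose $\limsup K/T>0$. Even if $\Theta$ and $\Sigma$ are known, no estimator has the oracle property along every sequence of parameters satisfying Assumption \ref{as:ts}.
\end{theorem}

The proof is in Appendix \ref{pf:K}. Thus \eqref{condK} is optimal up to its logarithmic factors.

\section{Summary}\label{sec:sum}

With a fixed number of communities, oracle inference in the CNAR model becomes possible when the Chernoff--Hellinger divergence passes $\log(N\wedge T)$. With recoverable communities, their number may grow almost linearly in $T$.

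The positive results concern the estimator \eqref{est}, and we do not claim them for the original two-step estimator. They are asymptotic, and finite-sample performance has not been studied. The proofs use Gaussian, homoskedastic innovations. These match the model statement of \citet{cfz20}, but their covariance analysis allows more general errors. It remains open to treat such errors, to remove the logarithms from \eqref{condK}, and to find the sharp sparsity threshold when $K$ diverges.

\begin{thebibliography}{99}\small
\bibitem[Abbe and Sandon(2015)]{as15} Abbe, E. and Sandon, C. (2015). Community detection in general stochastic block models: fundamental limits and efficient algorithms for recovery. \emph{Proc. 56th FOCS}, 670--688.
\bibitem[Agrawalla et al.(2025)]{abg25} Agrawalla, B., Balasubramanian, K. and Ghosal, P. (2025). Statistical inference for linear functionals of online least-squares SGD when $t\gtrsim d^{1+\delta}$. arXiv:2510.19734.
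\bibitem[Barigozzi et al.(2022)]{bcm22} Barigozzi, M., Cavaliere, G. and Moramarco, G. (2022). Factor network autoregressions. arXiv:2208.02925.
\bibitem[Bolck et al.(2004)]{bch04} Bolck, A., Croon, M. and Hagenaars, J. (2004). Estimating latent structure models with categorical variables: one-step versus three-step estimators. \emph{Political Analysis} 12, 3--27.
\bibitem[Chang and Paul(2024)]{cp24} Chang, J. H. and Paul, S. (2024). Embedding network autoregression for time series analysis and causal peer effect inference. arXiv:2406.05944.
\bibitem[Chen et al.(2020)]{cfz20} Chen, E. Y., Fan, J. and Zhu, X. (2020). Community network auto-regression for high-dimensional time series. arXiv:2007.05521.
\bibitem[Chen et al.(2023)]{cfz23} Chen, E. Y., Fan, J. and Zhu, X. (2023). Community network auto-regression for high-dimensional time series. \emph{J. Econometrics} 235, 1239--1256.
\bibitem[Chen and Xu(2016)]{cx16} Chen, Y. and Xu, J. (2016). Statistical-computational tradeoffs in planted problems and submatrix localization with a growing number of clusters and submatrices. \emph{J. Mach. Learn. Res.} 17. arXiv:1402.1267.
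\bibitem[Fan et al.(2013)]{fan13} Fan, J., Liao, Y. and Mincheva, M. (2013). Large covariance estimation by thresholding principal orthogonal complements. \emph{J. R. Stat. Soc. B} 75, 603--680.
\bibitem[Gao et al.(2017)]{gao17} Gao, C., Ma, Z., Zhang, A. Y. and Zhou, H. H. (2017). Achieving optimal misclassification proportion in stochastic block models. \emph{J. Mach. Learn. Res.} 18.
\bibitem[Le et al.(2017)]{llv17} Le, C. M., Levina, E. and Vershynin, R. (2017). Concentration and regularization of random graphs. \emph{Random Structures Algorithms} 51, 538--561.
\bibitem[Lei and Rinaldo(2015)]{lr15} Lei, J. and Rinaldo, A. (2015). Consistency of spectral clustering in stochastic block models. \emph{Ann. Statist.} 43, 215--237.
\bibitem[Lei and Zhu(2017)]{lz17} Lei, J. and Zhu, L. (2017). Generic sample splitting for refined community recovery in degree corrected stochastic block models. \emph{Statist. Sinica} 27, 1639--1659.
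\bibitem[Martin et al.(2026)]{martin26} Martin, B., Agterberg, J., Cucuringu, M., Luati, A. and Sanna Passino, F. (2026). Spectral clustering of network time series via the sample covariance matrix. arXiv:2608.02922.
\bibitem[Polyak and Juditsky(1992)]{pj92} Polyak, B. T. and Juditsky, A. B. (1992). Acceleration of stochastic approximation by averaging. \emph{SIAM J. Control Optim.} 30, 838--855.
\bibitem[Vershynin(2018)]{v18} Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\bibitem[Yata and Aoshima(2012)]{ya12} Yata, K. and Aoshima, M. (2012). Effective PCA for high-dimension, low-sample-size data with noise reduction via geometric representations. \emph{J. Multivariate Anal.} 105, 193--215.
\bibitem[Yin et al.(2021)]{yin21} Yin, H., Safikhani, A. and Michailidis, G. (2021). A general modeling framework for network autoregressive processes. arXiv:2110.09596.
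\bibitem[Zhu et al.(2017)]{zhu17} Zhu, X., Pan, R., Li, G., Liu, Y. and Wang, H. (2017). Network vector autoregression. \emph{Ann. Statist.} 45, 1096--1123.
\bibitem[Zhu et al.(2022)]{zxf22} Zhu, X., Xu, G. and Fan, J. (2022). Simultaneous estimation and group identification for network vector autoregressive model with heterogeneous nodes. arXiv:2209.12229.
\end{thebibliography}

\appendix
\section{Proofs of the Upper Bounds}\label{app:upper}

We use the following standard fact \citep{v18}. For $a\ge a'$, the singular values of an $a\times a'$ standard Gaussian matrix lie within $\sqrt{a'}+x$ of $\sqrt a$ with probability at least $1-2e^{-cx^2}$. Three technical lemmas are collected in Appendix \ref{app:lemmas}.

\subsection{Proof of Theorem \ref{thm:memb}}\label{pf:memb}

There are finitely many folds, so we fix one fold $\cF$. Whp it contains a fraction $1/b+o(1)$ of each community.

{\sc Step 1. (The initial partition).} We use Theorem 2.1 of \citet{llv17}. For a graph on $N'$ nodes with independent edges of probability at most $d_*/N'$, it states the following with probability at least $1-1/N'$. If the edge weights at any $10N'/d_*$ or fewer nodes are reduced, leaving a matrix $A'$ of maximal degree $d'$, then $\|A'-\E A\|\le C(\sqrt{d_*}+\sqrt{d'})$.

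Here $\bar d\asymp d$ whp. By Chebyshev's inequality, $O_p(N/d^2)$ nodes have degree above $\bar d^{3/2}$. So $\|A'-\Theta Q\Theta^\top\|=O_p(d^{3/4})$ on $\cF^c$. The nonzero singular values of $\Theta Q\Theta^\top$ on $\cF^c$ are of order $d$. By Lemmas 5.1 and 5.3 of \citet{lr15}, the number of misclustered nodes is then at most $CN\|A'-\Theta Q\Theta^\top\|^2/d^2=o_p(N)$. Name the clusters after the communities they approximate. Matching by overlap gives consistent names across folds whp.

Bernstein's inequality and a union bound over $4^N$ pairs of node sets show that, whp, all edge counts between such pairs are within $CN\sqrt d$ of their means. Put $\nu^*_{kl}=\sum_{j\in\tilde\cC_l}q_{kk_j}$. It follows that whp
\begin{equation}\label{nus}
\tilde\nu_{kl}/d=(1-1/b)\nu^0_{kl}+o(1),\qquad \nu^*_{kl}/d=(1-1/b)\nu^0_{kl}+o(1).
\end{equation}
Condition on folds and a subgraph on $\cF^c$ with these properties. Then $\hat k$ is a fixed function, and the $x_i$, $i\in\cF$, are independent. The law of $x_i$ depends only on $k_i$, and its mean is $\nu^*_{k_i}$. By Le Cam's inequality, its total variation distance from $\mathrm{Poi}(\nu^*_{k_i})$ is at most $\sum_jq_{k_ik_j}^2\le Cd^2/N$.

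{\sc Step 2. (Classification error).} Let $x$ have mean $\nu$ and independent coordinates, each Poisson or a sum of independent Bernoulli variables. Then $\E\prod_lu_l^{x_l}\le\exp\sum_l\nu_l(u_l-1)$ for $u_l>0$. Apply Markov's inequality to the power $1-s$ of the likelihood ratio. For $k'\ne k$ this gives
\[
\log\Pr\{\hat k(x)=k'\}\le\sum_l\Big[(1-s)(\tilde\nu_{kl}-\tilde\nu_{k'l})+\nu_l\big\{(\tilde\nu_{k'l}/\tilde\nu_{kl})^{1-s}-1\big\}\Big].
\]
Take the maximizing $s$ in \eqref{ch}. By \eqref{nus}, the right side is at most $-(1-1/b)\kappa d+o(d)+C\|\nu-\nu_k^*\|$. Fix $\kappa'$ with $\kappa/(1+\delta)<\kappa'<(1-1/b)\kappa$, and put $\epsilon=e^{-\kappa'd}$. For a small fixed $c_1>0$ we obtain
\begin{equation}\label{miscl}
\Pr\{\hat k(x)\ne k\}\le\epsilon\ \text{ if }\|\nu-\nu^*_k\|\le c_1d,\qquad\text{and}\qquad (N\wedge T)d\epsilon\to0 .
\end{equation}
In particular, nodes $1,\dots,K$ are classified correctly whp, so the final naming is correct. If $T>N/\log^5N$, then $N\epsilon\le N(N\wedge T)^{-(1+\delta)\kappa'/\kappa}\to0$. In that case $\hat U=U$ whp. From now on let $T\le N/\log^5N$.

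{\sc Step 3. (Calibration).} Let $\mu^*$ encode the means $\nu_k^*$ and the weights $|\cF\cap\cC_k|/|\cF|$. In this step, divide the last $K$ coordinates of each $\mu_k$, $\bar\mu_k$ and $\mathcal G_k$ by $d$. Then
\[
\mathcal G_l(\mu)-\mu_l=\sum_kw_k\E_{\nu_k}\Big[\big(1\{\hat k(x)=l\}-1\{k=l\}\big)\begin{pmatrix}1\\x/d\end{pmatrix}\Big].
\]
On a small fixed ball around $\mu^*$, the map $\mu\mapsto(w_k,\nu_k/d)_k$ has bounded derivatives and \eqref{miscl} applies. The integrand vanishes unless $\hat k(x)\ne k$. Differentiation in $\nu_{kj}/d$ multiplies it by $d(x_j/\nu_{kj}-1)$, whose $L^4$ norm is $O(\sqrt d)$. By the Cauchy--Schwarz inequality, $\mathcal G-\mathrm{id}$ has size and Lipschitz constant $O(\sqrt{d\epsilon})$ on this ball. The same Lipschitz bound holds for $\mu\mapsto\E_{\nu_k}1\{\hat k(x)=l\}$.

The entries of $\bar\mu$ have variance $O(1/N)$. The fourth moments of $x/d$ are bounded under both the true and the Poisson laws. The total variation bound and H\"older's inequality therefore give $\|\E\bar\mu-\mathcal G(\mu^*)\|\le C(d^2/N)^{3/4}$. Hence $\bar\mu-\mathcal G(\mu^*)=O_p(N^{-1/2})$ and $\bar\mu-\mu^*=o_p(1)$. The iterates satisfy
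\[
\|\mu^{(j+1)}-\mu^*\|\le\|\bar\mu-\mathcal G(\mu^*)\|+C\sqrt{d\epsilon}\,\|\mu^{(j)}-\mu^*\| .
\]
They stay in the ball whp, and the last one has error $O_p(N^{-1/2})$. Let $\Pi_{lk}=\Pr\{\hat k(x_i)=l\}$ for $i\in\cF\cap\cC_k$, and let $\epsilon_1=d\epsilon+d^4/N$. We conclude that
\[
\|\hat\Pi-\Pi\|=O_p\big(\sqrt{\epsilon_1/N}\big),\qquad \|\hat\Pi^{-1}\|=O_p(1),\qquad T\epsilon_1\to0 .
\]

{\sc Step 4. (Conclusion).} For $i\in\cF$,
\[
\hat\Theta_i-\Theta_i=\hat\Pi^{-1}\big\{(\iota_{\hat k(x_i)}-\Pi\Theta_i)+(\Pi-\hat\Pi)\Theta_i\big\}.
\]
The vectors $\iota_{\hat k(x_i)}-\Pi\Theta_i$ are independent and centered, with second moment $O(\epsilon)$. Summing over the folds gives $\|\hat\Theta-\Theta\|_F^2=O_p(N\epsilon_1)$. It also gives $\|(\hat\Theta-\Theta)^\top v\|^2=O_p(\epsilon_1)$ for each deterministic unit vector $v$, because $\sum_i|v_i|\le\sqrt N$.

Taking for $v$ the $K+M$ columns of $R$ yields $\|W(\hat\Theta-\Theta)\|_F^2=O_p(N\epsilon_1)$. Taking $v=\one/\sqrt N$ yields $\hat N_k/N_k-1=O_p(\sqrt{\epsilon_1/N})$. Finally,
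\[
\hat U-U=(\hat\Theta-\Theta)\diag(\hat N_k)^{-1/2}+U\big\{\diag(N_k/\hat N_k)^{1/2}-I_K\big\}
\]
and $\|WU\|=\sqrt{N+1}$. So $\|W(\hat U-U)\|_F=O_p(\sqrt{\epsilon_1})=o_p(T^{-1/2})$. \qed

\subsection{Proof of Theorem \ref{thm:first}}\label{pf:first}

By Lemma \ref{lem:indep} we may treat the blocks as independent. Put $\Delta=\hat U-U$ and $\delta_U=\|W\Delta\|_F$. Conditioning on $\hat U$, we may take $\delta_U=o(T^{-1/2})$.

{\sc Step 1. (The factor space).} Lemma \ref{lem:basic}(a) gives $\|Y\|_F=O_p(\sqrt{Nm})$ and $\|\Delta^\top Y\|_F=O_p(\sqrt m\,\delta_U)$. Since $P-\hat P=U\Delta^\top+\Delta\hat U^\top$ and $m\le T$,
\begin{equation}\label{Perr}
\begin{gathered}
\|W(\hat P-P)W\|_F\le C\sqrt N\delta_U,\qquad \|W(\hat P-P)Y\|_F=O_p(\sqrt{Nm}\,\delta_U),\\
\|Y^\top(\hat P-P)Y\|=o_p(\sqrt{Nm}).
\end{gathered}
\end{equation}
The process $Py_t$ is an autoregression with scalar coefficient $\beta$. Hence
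\[
\cov(Py_t)=\frac{P\Lambda\Lambda^\top P}{1-\beta^2}+s^2P,\qquad s^2=\frac{\sigma^2+\gamma^\top\Sigma_Z\gamma}{1-\beta^2}.
\]
Put $F=V^\top Y$ and $Y_\perp=(P-VV^\top)Y$. The columns of $Y$ are independent and $m\to\infty$, so whp all $M$ singular values of $F$ are of order $\sqrt{Nm}$. The columns of $Y_\perp$ are $N(0,s^2(P-VV^\top))$. So $Y_\perp^\top Y_\perp=s^2(N-K-M)I_m+O_p(\sqrt{Nm})$ in spectral norm. By \eqref{Perr} and Weyl's inequality, $\ell_{M+1}=s^2(N-K-M)+O_p(\sqrt{Nm})$, and therefore
\[
Y^\top\hat PY-\ell_{M+1}I_m=F^\top F+O_p(\sqrt{Nm}),\qquad \|\Xi\|=O_p\{(Nm)^{-1/2}\}.
\]
Multiplying by $\Xi^\top$ and $\Xi$ gives $I_M=(F\Xi)^\top F\Xi+O_p\{(Nm)^{-1/2}\}$. Thus the square matrix $F\Xi$ is within $O_p\{(Nm)^{-1/2}\}$ of an orthogonal matrix. Rotate the basis $V$ so that this matrix is $I_M$. The rotation depends only on $\hat U$ and the first $m$ blocks, and it leaves $W,D,\Sigma_u,S$ unchanged.

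Now $\hat V=VF\Xi+Y_\perp\Xi+(\hat P-P)Y\Xi$. Also $WY_\perp=Y_\perp$ and $WR=\sqrt{N+1}\,R$. Consequently
\begin{equation}\label{Verr}
\|W(\hat V-V)\|=O_p(m^{-1/2}),\qquad \|U^\top\hat V\|_F=O_p(\delta_U/\sqrt N).
\end{equation}

{\sc Step 2. (The regression).} Condition on $\hat R$. Let $\Psi^*$ be the population residual covariance of $\hat R^\top y_t$ given $\hat R^\top L_{t-1}$. By Lemma \ref{lem:conc} and Schur complementation, $\hat\Psi\approx\Psi^*$. We have
\[
\hat R^\top y_t-\hat R^\top UB\hat U^\top y_{t-1}-\hat R^\top L_{t-1}\alpha=\hat R^\top\ve_t-\hat R^\top UB\Delta^\top y_{t-1}.
\]
The terms subtracted on the left are linear in the regressors, and $\ve_t$ is independent of $L_{t-1}$. Hence, whp, $\hat R^\top\Sigma\hat R\preceq\Psi^*\preceq\hat R^\top\Sigma\hat R+C\delta_U^2I$. Moreover $\|\Sigma^{1/2}(\hat R-R)\|=o_p(1)$ by \eqref{Verr}, and $\Psi\succeq\sigma^2I$. So $\hat\Psi\approx\Psi$, and then $\hat\Sigma_u\approx\Sigma_u$. As $\Sigma_u$ is bounded, $\|\hat\Sigma_u-\Sigma_u\|=o_p(1)$.

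Let $\Upsilon=\Psi_{22}^{-1}\Psi_{21}$, with $\|\Upsilon\|\le\|D\|\le C$, and define $\hat\Upsilon$ likewise. Then
\[
\hat\Sigma_u=(I,-\hat\Upsilon^\top)\hat\Psi(I,-\hat\Upsilon^\top)^\top\approx\Sigma_u+(\hat\Upsilon-\Upsilon)^\top\Psi_{22}(\hat\Upsilon-\Upsilon).
\]
Since $\Psi_{22}\succeq cNI$, this forces $\|\hat\Upsilon-\Upsilon\|=o_p(N^{-1/2})$. From $\hat D-D=\Delta-(\hat V-V)\hat\Upsilon-V(\hat\Upsilon-\Upsilon)$ we get $\|W(\hat D-D)\|=o_p(1)$. By Lemma \ref{lem:basic}(b), $\Sigma_u=\sigma^2D^\top D+O(1/N)$ and $D^\top D\succeq I_K$. Therefore $\hat\sigma^2\to_p\sigma^2$.

{\sc Step 3. (The remaining bounds).} By \eqref{Verr}, $\|W(\hat V\hat V^\top-VV^\top)W\|_F=O_p(\sqrt{N/m})$. Also $\|W(P-VV^\top)W\|_F\le\sqrt N$ and $\|WV\Psi_{22}^{-1}V^\top W\|_F\le C$. Together with \eqref{Perr}, these complete \eqref{first1}. For \eqref{first2}, apply \eqref{Perr} and \eqref{Verr} to
\[
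\hat\sigma^2W\hat SU=\frac{W(\hat P-P)WU}{\sqrt{N+1}}-W\hat V\hat V^\top U,\qquad
U^\top\hat D-I_K=\frac{U^\top W\Delta}{\sqrt{N+1}}-U^\top\hat V\hat\Upsilon .
\]
Their Frobenius norms are $O_p(\delta_U)$ and $O_p(\delta_U/\sqrt N)$. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}

Again treat the blocks as independent. Condition on $\hat U$ and the first $m+1$ blocks. We may then take \eqref{condU}, \eqref{first1} and \eqref{first2} as deterministic bounds. For a direction $h=(\vect(B')^\top,\alpha'^\top)^\top$ with $h^\top\cI h=1$, define
\[
\eta_t=L_t\alpha',\qquad \xi_t=B'U^\top y_t+D^\top\eta_t,\qquad \hat\xi_t=B'\hat U^\top y_t+\hat D^\top\eta_t .
\]
All bounds below are uniform in $h$. Lemma \ref{lem:basic}(c) gives $\|B'\|_F\le C$, $\|\alpha'\|^2\le C/N$, $\cov(\eta_t)\preceq CW^2/N$ and $\E\|\xi_t\|^2\le C$. Hence
\begin{equation}\label{xi}
\E\|\hat\xi_t-\xi_t\|^2\le C\|W\Delta\|_F^2+C(K/N)\|W(\hat D-D)\|^2=o(1).
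\end{equation}

{\sc Step 1. (The Hessians).} For $j\ge m+2$,
\[
h^\top H_jh=\frac1n\sum_{t\in\cT_j}\hat\xi_{t-1}^\top\hat\Sigma_u^{-1}\hat\xi_{t-1}+\frac1n\sum_{t\in\cT_j}\eta_{t-1}^\top\hat S\eta_{t-1}.
\]
We have $|\E\eta_t^\top(\hat S-S)\eta_t|\le CN^{-1/2}\|W(\hat S-S)W\|_F=o(1)$. With \eqref{xi} and \eqref{info}, this gives $\E h^\top H_jh=1+o(1)$.

The vector $\hat\xi_t$ is a linear function of $\vect(\hat R^\top L_t)$, which has dimension $O(K)$. By Lemma \ref{lem:conc}, the first average is $1+o_p(1)$ times its mean, uniformly in $h$ and $j$. The second average has variance at most $CN^{-2}\|W\hat SW\|_F^2=O(1/N)$. It is a quadratic form in the fixed-dimensional vector $\sqrt N\alpha'$, and $J=o(N)$. By polarization and Chebyshev's inequality, it is within $o_p(1)$ of its mean, uniformly in $h$ and $j$. Put $\tilde H_j=\cI^{-1/2}H_j\cI^{-1/2}$. For some deterministic $\epsilon_N\to0$, whp,
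\begin{equation}\label{hess}
\max_{j\ge m+2}\|\tilde H_j-I\|\le\epsilon_N,\qquad \max_{j\ge m+2}\sup_h\frac1n\sum_{t\in\cT_j}\|\hat\xi_{t-1}\|^2\le C .
\end{equation}
In particular $H_{m+2}\approx\cI$.

{\sc Step 2. (The gradients).} At the true parameter, $r_t(\alpha)=UBU^\top y_{t-1}+\ve_t$. Put $\zeta_t=(\hat D^\top U-I_K)BU^\top y_t-B\Delta^\top y_t$. Then $-\cI^{-1/2}\nabla\mathcal L_j(\theta)=s_j+u_j$, where, for $a=\cI^{1/2}h$,
\begin{align*}
a^\top s_j&=\frac1n\sum_{t\in\cT_j}\big(\hat D\hat\Sigma_u^{-1}\hat\xi_{t-1}+\hat S\eta_{t-1}\big)^\top\ve_t,\\
a^\top u_j&=\frac1n\sum_{t\in\cT_j}\big(\hat\xi_{t-1}^\top\hat\Sigma_u^{-1}\zeta_{t-1}+\eta_{t-1}^\top\hat SUBU^\top y_{t-1}\big).
\end{align*}
Let $s_j^0=n^{-1}\sum_{t\in\cT_j}\cI^{-1/2}X_{t-1}^\top\Omega\ve_t$. By \eqref{split}, $a^\top s_j^0$ is the first expression without hats. Both are averages of martingale differences. By \eqref{first1} and \eqref{xi},
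\begin{gather*}
\E\|\Sigma^{1/2}(\hat D\hat\Sigma_u^{-1}\hat\xi_t-D\Sigma_u^{-1}\xi_t)\|^2=o(1),\\
\E\|\Sigma^{1/2}(\hat S-S)\eta_t\|^2\le CN^{-1}\|W(\hat S-S)W\|_F^2=o(1).
\end{gather*}
It follows that
\begin{equation}\label{score}
\E s_j=\E s_j^0=0,\qquad \cov(s_j^0)=I/n,\qquad \|\cov(s_j-s_j^0)\|=o(1/n).
\end{equation}
On the event \eqref{hess},
\[
\|u_j\|\le\bar u_j:=C\Big(\frac1n\sum_{t\in\cT_j}\|\zeta_{t-1}\|^2\Big)^{1/2}+\frac C{n\sqrt N}\sum_{t\in\cT_j}\|L_{t-1}^\top\hat SU\|_F\|y_{t-1}\| .
\]
Here $\E\|\zeta_t\|^2\le CN\|\hat D^\top U-I_K\|^2+C\|W\Delta\|_F^2$. Also $\E\|L_t^\top\hat SU\|_F^2\le C\|W\hat SU\|_F^2$ and $\E\|y_t\|^2\le CN$. So \eqref{condU} and \eqref{first2} give
\begin{equation}\label{bias}
\E\bar u_j=o(T^{-1/2}).
\end{equation}

{\sc Step 3. (The recursion).} Put $z_j=\cI^{1/2}(\theta_j-\theta)$ and $\tilde H=\tilde H_{m+2}$. By \eqref{score} and \eqref{bias}, $z_{m+2}=\tilde H^{-1}(s_{m+2}+u_{m+2})$ has norm $O_p(K/\sqrt n)$. Condition also on block $m+2$, with $\|\tilde H-I\|\le\epsilon_N$. For $j>m+2$ let
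\[
F_j=(I-\tilde H^{-1}\tilde H_j)\,1\{\|\tilde H_j-I\|\le\epsilon_N\}.
\]
This matrix depends only on block $j$, and $\|F_j\|\le4\epsilon_N$. On the event \eqref{hess}, the update \eqref{est} reads $z_j=F_jz_{j-1}+\tilde H^{-1}(s_j+u_j)$. Hence
\[
\sum_{j\in\cJ}z_j=\mathcal M_{m+2}z_{m+2}+\sum_{i=m+3}^J\mathcal M_i\tilde H^{-1}(s_i+u_i),\qquad
\mathcal M_i=\sum_{j\in\cJ,\,j\ge i}F_j\cdots F_{i+1},
\]
where an empty product is $I$. Summing geometric series gives
\[
\|\mathcal M_i\tilde H^{-1}-1\{i\in\cJ\}I\|\le C\epsilon_N,\qquad \|\mathcal M_{m+2}\|\le2(4\epsilon_N)^{J_0}=o(1/K).
\]
The initial term is thus $o_p(n^{-1/2})$. By \eqref{bias}, the terms containing $u_i$ sum to $o_p(JT^{-1/2})=o_p(\sqrt{J/n})$.

The matrix $\mathcal M_i$ depends only on blocks after $i$, while $s_i$ is centered and depends only on block $i$. So the variables $a^\top(\mathcal M_i\tilde H^{-1}-1\{i\in\cJ\}I)s_i$ are centered and uncorrelated. By \eqref{score}, their sum has second moment at most $C\epsilon_N^2J/n$, with no dependence on the dimension. Using \eqref{score} once more,
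\begin{equation}\label{expand}
\sum_{j\in\cJ}a^\top z_j=\sum_{j\in\cJ}a^\top s_j^0+o_p\big(\sqrt{J/n}\big).
\end{equation}

{\sc Step 4. (The limit).} The variables $\sqrt n\,a^\top s_j^0$ are independent centered Gaussian quadratic forms with variance one. Their fourth moments are therefore at most $15$. Since $|\cJ|\to\infty$ and $n|\cJ|/T\to1$, Lyapunov's theorem and \eqref{expand} give the normal limit.

Both \eqref{expand} and this limit involve only the blocks, so Lemma \ref{lem:indep} transfers them to the original process. The periods outside $\bigcup_{j\in\cJ}\cT_j$ contribute $o(T)$ martingale differences of unit variance to the sum in \eqref{linear}. This proves \eqref{linear}. The Cram\'er--Wold device gives \eqref{oracle}. The last assertion follows by applying \eqref{linear} to $\cI^{-1/2}a/\|\cI^{-1/2}a\|$. \qed

\subsection{Technical Lemmas}\label{app:lemmas}

Let $G=UBU^\top+\beta I_N$, so that $\|G\|\le\rho$. Under \eqref{condK}, the tuning parameters satisfy
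\begin{equation}\label{tuning}
m\to\infty,\quad J\le C\log^{3/2}N,\quad g\ge cm\log N,\quad n\ge cm^2K\log N,\quad nJ/T\to1 .
\end{equation}

\begin{lemma}\label{lem:basic}
Under Assumption \ref{as:ts} the following hold.

(a) $\sigma^2I\preceq\Sigma\preceq\Gamma\preceq CW^2$ and $\tr\Gamma\le CN$.

(b) $\sigma^2I\preceq\sigma^2D^\top D\preceq D^\top\Sigma D=\Sigma_u\preceq CI$, $\|\Lambda^\top D\|\le CN^{-1/2}$ and $\|WSW\|\le C$.

(c) For every $h=(\vect(B')^\top,\alpha'^\top)^\top$, we have $c\|\alpha'\|^2I\preceq\cov(L_t\alpha')\preceq C\|\alpha'\|^2\Gamma$ and
\[
h^\top\cI h\asymp\E\|B'U^\top y_t\|^2+N\|\alpha'\|^2\ge\sigma^2\|B'\|_F^2+\|B'U^\top\Lambda\|_F^2+N\|\alpha'\|^2 .
\]
\end{lemma}

\begin{proof}
(a) We have $\Gamma=\sum_{j\ge0}G^j\{\Lambda\Lambda^\top+(\sigma^2+\gamma^\top\Sigma_Z\gamma)I\}(G^j)^\top$. The span of $R$ is invariant under $G$ and contains the columns of $\Lambda$. So the terms containing $\Lambda$ sum to a matrix that is at most $CNRR^\top$ and has trace at most $CN$. The other terms sum to at most $CI$.

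(b) For any $\Upsilon'\in\mathbb R^{M\times K}$, $\Sigma_u=D^\top\Sigma D\preceq(U-V\Upsilon')^\top\Sigma(U-V\Upsilon')$. The choice $\Upsilon'=(\Lambda^\top V)^{-1}\Lambda^\top U$ is bounded and makes $\Lambda^\top(U-V\Upsilon')=0$. Hence $\Sigma_u\preceq CI$. By \eqref{split}, $D=\Omega U\Sigma_u$. Also $\Lambda^\top\Omega=(\Lambda^\top\Lambda+\sigma^2I)^{-1}\Lambda^\top$ has norm $O(N^{-1/2})$. The last bound follows from $\Psi_{22}\succeq cNI$.

(c) Since $Z_t$ and $y_t$ are independent, $\cov(L_t\alpha')=\beta'^2\Gamma+(\gamma'^\top\Sigma_Z\gamma')I$. With $\eta_t=L_t\alpha'$ and $\xi_t=B'U^\top y_t+D^\top\eta_t$, identity \eqref{split} gives
\begin{equation}\label{info}
h^\top\cI h=\E\,\xi_t^\top\Sigma_u^{-1}\xi_t+\E\,\eta_t^\top S\eta_t .
\end{equation}
The second term is of order $N\|\alpha'\|^2$, because $\tr S\ge cN$ and $\|WSW\|\le C$. Moreover $\E\|D^\top\eta_t\|^2\le CN\|\alpha'\|^2$. The triangle inequality and $\Gamma\succeq\Sigma$ finish the proof.
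\end{proof}

\begin{lemma}\label{lem:indep}
Under Assumption \ref{as:ts} and \eqref{condK}, the joint law of the $J$ blocks is within $o(1)$ in total variation of the product of their marginal laws.
\end{lemma}

\begin{proof}
By the chain rule and the Markov property, the Kullback--Leibler divergence between the two laws is at most $J$ times the mutual information of $y_0$ and $y_g$. Given $y_0$, we have $y_g\sim N(G^gy_0,\Gamma_g)$ with $\Gamma_g\succeq\sigma^2I$. The mutual information is at most the expected divergence of this law from $N(0,\Gamma_g)$. That is at most $\E\|G^gy_0\|^2/(2\sigma^2)\le CN\rho^{2g}$. Now use \eqref{tuning} and Pinsker's inequality.
\end{proof}

\begin{lemma}\label{lem:conc}
Let Assumption \ref{as:ts} and \eqref{condK} hold. Let $v_t$ be a fixed linear function of $(y_{t-1},Z_{t-1},y_t)$ with dimension at most $CK$. Then $n^{-1}\sum_{t\in\cT_j}v_tv_t^\top\approx\cov(v_t)$ simultaneously for all $j\le J$, with bounds that do not depend on the linear function.
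\end{lemma}

\begin{proof}
First let $v_t$ be scalar with variance one. Write $v_t=u^\top y_{t-1}+v_t'$, with $v_t'$ linear in $(Z_{t-1},\ve_t)$. The two terms are independent, so $\sigma\|u\|\le1$. For $k\ge1$, the conditional mean of $v_{t+k}$ given $\{Z_{s-1},\ve_s:s\le t\}$ is $u^\top G^{k-1}y_t$. Hence $|\cov(v_t,v_{t+k})|\le\min(1,C\sqrt N\rho^{k-1})$.

The covariance matrix of $(v_t)_{t\in\cT_j}$ thus has trace $n$ and spectral norm at most $C\log N$. Its squared Frobenius norm is at most $Cn\log N$. The Hanson--Wright inequality \citep{v18} gives, for $0<x\le1$,
\[
\Pr\Big\{\Big|\frac1n\sum_{t\in\cT_j}v_t^2-1\Big|>x\Big\}\le2\exp(-cnx^2/\log N).
\]
In general, standardize $v_t$ on the range of its covariance. Apply this bound with $x=m^{-1/2}$ on a $1/4$-net of the unit sphere, of size at most $9^{CK}$. By \eqref{tuning}, the relative error exceeds $2x$ in some block with probability at most $2m^2\lceil\log(2K)\rceil9^{CK}e^{-cmK}\to0$.
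\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

\subsection{Proof of Theorem \ref{thm:threshold}(b)}\label{pf:threshold}

We exchange some labels without noticeably changing the law of the network. We then adjust $B$ so that the responses do not reveal the exchange. Let the minimum in \eqref{ch} be attained by communities 1 and 2, with maximizer $s\in(0,1)$. For a small constant $c_0>0$, put
\[
\bar T=N\wedge T,\quad n_*=N\bar T^{-1+\delta/2},\quad r=\big\lceil(N/\bar T)^{1/2}\bar T^{\delta/5}\big\rceil,\quad \tau^2=\min\Big\{c_0,\frac N{Tr^{3/2}}\Big\}.
\]
These choices give
\begin{equation}\label{choices}
r^2=o(n_*),\qquad n_*\le N,\qquad T\tau^2r/N\to0,\qquad T\tau^2r^2/N\ge c\bar T^{\delta/10}.
\end{equation}

{\sc Step 1. (Ambiguous nodes).} Fix a set $\cS$ of $2\lfloor N/d^2\rfloor$ nodes that excludes nodes $1,\dots,K$. Give a uniformly random half of $\cS$ label 1 and the other half label 2. Fix the labels outside $\cS$ so that the sizes are $N_1,\dots,N_K$. Draw $A$ from the SBM. Independently, draw i.i.d.\ uniform signs $\chi_1,\dots,\chi_N$.

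Let $x_l^*=(\nu^0_{1l})^s(\nu^0_{2l})^{1-s}$. Call $i\in\cS$ \emph{ambiguous} if it has no neighbor in $\cS$ and exactly $\lfloor dx_l^*\rfloor$ neighbors in $\cC_l\setminus\cS$ for every $l$. This property is determined by $A$. The first-order condition for $s$ is $\sum_lx_l^*\log(\nu^0_{1l}/\nu^0_{2l})=\sum_l(\nu^0_{1l}-\nu^0_{2l})$. It implies
\[
\sum_l\big\{x_l^*\log(x_l^*/\nu^0_{kl})-x_l^*+\nu^0_{kl}\big\}=\kappa,\qquad k=1,2 .
\]
By Stirling's formula, a node of either label has the required counts outside $\cS$ with probability $e^{-\kappa d+o(d)}$. Given the labels, these events are independent of each other and of the edges inside $\cS$.

A node has a neighbor in $\cS$ with probability $O(1/d)$. So whp at least half of the nodes of $\cS$ with each label have none. Since $d=O(\log\bar T)$, we have $Nd^{-2}e^{-\kappa d+o(d)}\ge N\bar T^{-1+\delta-o(1)}\gg n_*\to\infty$. By binomial concentration, whp each of the two labels has at least $n_*$ ambiguous nodes.

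{\sc Step 2. (An exchange that the network does not reveal).} Let $n_{k+}$ and $n_{k-}$ count the ambiguous nodes with label $k$ and the indicated sign. Choose uniformly $r$ ambiguous nodes of type $(2,+)$ and $r$ of type $(1,-)$, and exchange their labels. Call the result $\Theta'$. If there are too few such nodes, which has probability $o(1)$, put $\Theta'=\Theta$.

The exchange preserves the community sizes and the number of edges between each pair of communities. It therefore preserves the joint probability mass $\mathsf p$ of labels, network and signs. Counting preimages, the mass function $\mathsf p'$ of $(\Theta',A,\chi)$ satisfies
\[
\frac{\mathsf p'}{\mathsf p}\ge\frac{\binom{n_{1+}}r\binom{n_{2-}}r}{\binom{n_{1-}+r}r\binom{n_{2+}+r}r},
\]
where the counts are evaluated at the same point as $\mathsf p$ and $\mathsf p'$. Under $\mathsf p$ the signs are independent of $(\Theta,A)$, so $n_{k+}/n_{k-}=1+O_p(n_*^{-1/2})$. The right side is thus $\{1+O_p(n_*^{-1/2}+r/n_*)\}^r=1+o_p(1)$. The total variation distance $\E_{\mathsf p}(1-\mathsf p'/\mathsf p)_+$ tends to zero.

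{\sc Step 3. (The response models).} Take $\beta=0$ and $\gamma=0$. The first column of $\Lambda$ is $\lambda$, with $\lambda_i=\chi_i+1\{i\in\cC_1\setminus\cS\}$. Any other columns are deterministic and orthogonal to one another, with squared norm $N$. They vanish on $\cS$ and sum to zero over each $\cC_k\setminus\cS$. Then $\Lambda^\top P\Lambda/N\to_pI_M$ and $\|\Lambda\|^2/N\to_p1+\pi_1$, so Assumption \ref{as:ts}(c) holds whp.

Let $v=(\sqrt{N_k/N})_{k\le K}$ and $u=\sqrt{N/N_1}\,\iota_1-\sqrt{N/N_2}\,\iota_2$. Put $B(\tau)=v(\rho v/2+\tau u)^\top$. Its norm is at most $\rho$ for small $c_0$. The transition matrix is
\[
UB(\tau)U^\top=\one w^\top,\qquad w=\frac{\rho}{2N}\one+\tau\Big(\frac{\one_{\cC_1}}{N_1}-\frac{\one_{\cC_2}}{N_2}\Big).
\]
Let $\omega(\Theta)$ be the mean of $\lambda$ over $\cC_1$ minus its mean over $\cC_2$. Then $\omega(\Theta)\to_p1$. When the exchange takes place, $\omega(\Theta')=\omega(\Theta)+\varrho$ with $\varrho=2r(1/N_1+1/N_2)\to0$. Define
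\[
\tau'=\tau\{1-\varrho/\omega(\Theta')\}
\]
if $\omega(\Theta')\ge1/2$, and $\tau'=\tau$ otherwise. This depends only on $(\Theta',\chi)$, and $0<\tau'\le\tau$.

Let $w'$ correspond to $(\Theta',\tau')$. Whp $\tau'\omega(\Theta')=\tau\omega(\Theta)$, and therefore
\[
(w-w')^\top\one=0,\qquad (w-w')^\top\Lambda=0,\qquad \|w-w'\|^2\le C\tau^2\Big(\frac r{N^2}+\frac{\varrho^2}N\Big)\le\frac{C\tau^2r}{N^2}.
\]
Reveal $\{\ve_t:t<0\}$, which has the same law in both models. The conditional means of $y_0$ differ by $\one\sum_{j\ge0}(\rho/2)^j(w-w')^\top e_{-1-j}$. For $t\ge1$, those of $y_t$ differ by $\one(w-w')^\top y_{t-1}=\one(w-w')^\top e_{t-1}$. The conditional covariance is always $\Sigma\succeq\sigma^2I$. So the Kullback--Leibler divergence between the two laws of the responses is at most
\[
CTN\|w-w'\|^2\le CT\tau^2r/N\to0 .
\]

{\sc Step 4. (Separation).} Let $\theta,\cI$ correspond to $(\Theta,\tau)$, and $\theta',\cI'$ to $(\Theta',\tau')$. Suppose that one value $\tilde\theta$, with matrix part $\tilde B$, satisfies
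\begin{equation}\label{both}
\sqrt T\|\cI^{1/2}(\tilde\theta-\theta)\|\le x\qquad\text{and}\qquad\sqrt T\|\cI'^{1/2}(\tilde\theta-\theta')\|\le x .
\end{equation}
Put $E=\tilde B-B(\tau)$, $E'=\tilde B-B(\tau')$, $\ell=U^\top\lambda$ and $\ell'=U'^\top\lambda$. By Lemma \ref{lem:basic}(c), each of $\|E\ell\|$, $\|E'\ell'\|$ and $\|E'\|$ is at most $Cx/\sqrt T$. Also $\|\ell-\ell'\|\le Cr/\sqrt N=o(1)$. Since $u^\top\ell=\sqrt N\omega(\Theta)$, whp
\[
\frac{c\tau r}{\sqrt N}\le|\tau-\tau'|\,|u^\top\ell|=\|(E'-E)\ell\|\le\frac{Cx}{\sqrt T}.
\]
By \eqref{choices}, $x\ge c\bar T^{\delta/20}$. So, outside an event of probability $o(1)$, the two inequalities in \eqref{both} are incompatible for $x=\bar T^{\delta/25}$.

Now consider two priors. Both draw the labels and signs as in Step 1. The first uses $B(\tau)$. The second calls its labels $\Theta'$ and uses $B(\tau')$. Each satisfies Assumption \ref{as:ts} whp.

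Generate $(\Theta,A,\chi,\Theta')$ as in Step 2, and generate responses from $(\Theta,\tau)$. For any estimator, the probability of the first inequality in \eqref{both} is its success probability under the first prior. By Steps 2 and 3, the probability of the second is within $o(1)$ of its success probability under the second prior. The two success probabilities thus sum to at most $1+o(1)$. One of them is at most $1/2+o(1)$, which proves the claim. \qed

\subsection{Proof of Theorem \ref{thm:K}}\label{pf:K}

Pass to a subsequence on which $k=\lfloor c_1T\rfloor\le K-2$ for a fixed $c_1\in(0,1/4]$. Take $\beta=0$, $\gamma=0$, $U^\top\Lambda=0$ and $\Lambda^\top\Lambda=NI_M$. Let the only nonzero row of $B$ be the first one, equal to $(0,\phi,\psi^\top,0,\dots,0)$ with $\psi\in\mathbb R^k$. Give $\psi$ the prior $N(0,\rho^2I_k/(4k))$, and consider testing $\phi=0$ against $\phi=2/\sqrt T$. Under both hypotheses Assumption \ref{as:ts} holds whp.

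Here $D=U$ and $\Sigma_u=\sigma^2I$. By \eqref{info}, $h^\top\cI h\ge\|B'+\beta'I\|_F^2\ge(B'_{12})^2$, with equality in the coordinate direction of $\phi$. The diagonal entry of $\cI^{-1}$ for $\phi$ is therefore one. If an estimator had the oracle property along every sequence, then $\sqrt T(\tilde\phi-\phi)\to_dN(0,1)$ uniformly over these parameters. The test $\tilde\phi>T^{-1/2}$ would have error probabilities whose sum tends to $2\Phi(-1)$, where $\Phi$ is the standard normal distribution function.

On the other hand, coordinates $2,\dots,K$ of $U^\top y_t$ are i.i.d.\ $N(0,\sigma^2)$. Reveal them at time $-1$ as well. The likelihood then depends on $(\phi,\psi)$ only through the regression of the first coordinate on their lags. This regression has $T+1$ observations and mean $\phi x+\mathbb X\psi$, where $x$ and $\mathbb X$ have i.i.d.\ $N(0,\sigma^2)$ entries. After integrating out $\psi$, its response is $N(\phi x,\Sigma_*)$ with
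\[
\Sigma_*=\sigma^2I+\frac{\rho^2}{4k}\mathbb X\mathbb X^\top .
\]
Whp the smallest singular value of $\mathbb X$ is at least $\sigma\sqrt T/3$. Then $k$ eigenvalues of $\Sigma_*$ are at least $\sigma^2(1+\rho^2/9)$. Since $x$ is independent of $\mathbb X$, whp $x^\top\Sigma_*^{-1}x\le(1-c_2)T$ for a fixed $c_2>0$. By the Neyman--Pearson lemma, the error probabilities of any test sum to at least $2\Phi(-\sqrt{1-c_2})-o(1)$. This exceeds $2\Phi(-1)$ by a constant, a contradiction. \qed

\end{document}
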